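\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\HH}{\mathcal H}
\newcommand{\dl}{\underline d}
\newcommand{\du}{\overline d}
\newcommand{\E}{\mathbb E}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\cfin}{c^*_{\mathrm{fin}}}
\newcommand{\cinf}{c^*_{\infty}}

\title{\textbf{Fences and Harvest}\\[0.3em]
\Large The Trivia Dichotomy for Every Countable Collection,\\
with and without Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

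\begin{document}
\maketitle

\begin{abstract}
A proof checker keeps a generator of mathematics correct, but it does not keep it interesting. Li et al.\ recently showed that, on one family of two languages, allowing infinitely many correct but worthless outputs (\emph{trivia}) raises the best deterministic coverage from $\alpha/2$ to $1-\alpha/2$, where $\alpha$ is the density of the revealed core. We extend this dichotomy to every countable collection, to arbitrary cores, and to randomized generators. First, when the trivia budget is unbounded, the optimal coverage over cores of density $\alpha$ is the same for all collections. It is $\max\{1-\alpha,1/2\}$ for deterministic generators, which proves a conjecture of Li et al. For randomized generators it is $1+(1-\alpha)\ln(1-\alpha)$ up to $\alpha=1-1/e$, and $1-1/e$ afterwards. Second, infinitely many trivia help if and only if some finite intersection of candidates can hold the core and has lower density below one in the target. We bound the finite-trivia optimum for every collection, and find it exactly when these intersections have densities or when cores of density $1/2$ ($1-1/e$ with randomness) are permitted. On the original family, randomness moves the two optima to $(1-1/e)\alpha$ and $1-\alpha/e$. Third, we settle the open case of abelian refinement chains in a compression model of mathematics. Our generators use one partition of the statements, fixed before any example arrives, and their guarantees hold for countably many orders at once.

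\begin{quote}\itshape
``Before I built a wall I'd ask to know\\
What I was walling in or walling out''\\
\mbox{}\hfill\upshape Robert Frost, \emph{Mending Wall} (1914)
\end{quote}
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A system attached to a proof assistant can produce correct statements indefinitely. Its only evidence about which of them matter is the literature, and the literature is incomplete. To reach valuable statements that nobody has recorded, the system may have to try statements that turn out to be worthless.

\citet{li2026} made this tension precise within language generation in the limit \citep{km2024}. They consider two candidate languages $K\subset K'$, with $K$ of density $\alpha$ in $K'$, and a literature confined to $K$. If the truth is $K'$, the best deterministic coverage is $\alpha/2$ with finitely many trivia and $1-\alpha/2$ with infinitely many. For other collections they prove the guarantee $1-\alpha$, and they leave the optimum open even for a collection with one member.

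Their example ties together two quantities: the density of the literature, and the density of the region on which the candidates agree. We separate them. The first limits how many statements the literature can publish ahead of the generator. The second decides whether trivia are needed. The \emph{fences} of the title are the device behind the analysis. They divide the statements into small plots that every candidate eventually respects, so that the generator can answer each example with another statement from the same plot.

\subsection{The setting: arbitrary collections and arbitrary cores}

An unknown valuable language $H$ belongs to a countable collection $\HH$ of subsets of a formal language $F$. An adversary lists an infinite \emph{core} $C\subseteq H$ whose lower density in $H$ is at least $\alpha$ and whose upper density is at most $\beta$. After each example the generator outputs an unseen element of $F$. Outputs outside $H$ are \emph{trivia}, and \emph{coverage} is the lower density of the outputs in $H$. Write $\cfin$ for the best coverage that can be guaranteed with finitely many trivia, and $\cinf$ for the best without that restriction.

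Our answers use one function and one parameter. The function $\ell$ is given by the following table.
\begin{center}
\begin{tabular}{@{}lccc@{}}
\toprule
\textbf{generator} & threshold $\theta$ & $\ell(x)$ for $0\le x\le\theta$ & $\ell(x)$ for $x\ge\theta$\\
\midrule
deterministic & $1/2$ & $x$ & $1/2$\\
randomized & $1-1/e$ & $-(1-x)\ln(1-x)$ & $1/e$\\
\bottomrule
\end{tabular}
\end{center}
The parameter $\gamma\in[\alpha,1]$ is the infimum of the lower densities in $H$ of those finite intersections of candidates that contain a permitted core.

\subsection{Contributions}

The main result is Theorem~\ref{thm:main}, which contains the first two items.

\begin{enumerate}
\item \textbf{The optimum with trivia, for every collection.} We prove
\[
\cinf=1-\ell(\beta).
\]
Any unbounded trivia budget suffices, and the generator need not know $\alpha$ or $\beta$. For cores of density $2/3$, the best earlier guarantee valid for all collections was $1/3$. The optimal values are $1/2$ and $1-1/e\approx0.632$. The deterministic one-language case proves the conjecture in Open Problem~1 of \citet{li2026}.

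\item \textbf{When trivia are necessary.} For every collection, $\cfin<\cinf$ if and only if $\gamma<1$. More precisely,
\[
\gamma\bigl(1-\ell(\beta/\gamma)\bigr)\ \le\ \cfin\ \le\ \gamma\bigl(1-\ell(\beta)\bigr),
\]
with the left side read as $0$ when $\gamma=0$. The left inequality is an equality if $\beta\ge\theta$, or if the finite intersections of candidates have densities in $H$.

\item \textbf{Randomness improves both ends of the original dichotomy} (Corollaries~\ref{cor:pair} and~\ref{cor:universal}). The pair $(\alpha/2,\,1-\alpha/2)$ becomes $((1-1/e)\alpha,\,1-\alpha/e)$, and both values are tight. The guarantee $(1-1/e)\alpha$ holds for every countable collection and for countably many orders simultaneously.

\item \textbf{Abelian refinement chains} (Theorem~\ref{thm:abelian}). For the chains in Open Problem~2 of \citet{li2026}, infinitely many trivia gain nothing when $\alpha>0$. When $\alpha=0$, no positive coverage can be guaranteed without them.
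\end{enumerate}

\subsection{Technical overview}

\emph{Fences fixed in advance} make the problem local. Earlier dense generators keep a current hypothesis and must account for what is lost each time it changes. We instead group statements, before the interaction begins, by their membership and approximate rank in a slowly growing number of candidates. Each candidate splits only finitely many of the resulting plots. Hence a reply from the plot of the latest example is valuable with finitely many exceptions, whatever the target is.

\emph{A finite race} determines $\ell$. If the adversary lists a fraction $x$ of a plot, it reaches at most about a fraction $\ell(x)$ of the plot ahead of the generator. Concavity of $\ell$ lets us add these bounds over plots. Occasional sweep rounds collect statements that are never listed. To keep the trivia finite, we restrict the sweep to a growing intersection of candidates, imposing each new candidate only beyond a distant horizon.

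\emph{A density-preserving adversary} gives the caps. It fixes how many statements to list in each short interval of ranks, then chooses which ones. Against a randomized generator it hides a random set in each interval, and always reveals from the interval where a guess is most likely to succeed. This schedule prevents the generator from gaining by working ahead in another interval.

\subsection{Related work}\label{sec:related}

\paragraph{Density and partial enumeration.}
\citet{kw2025} introduced the coverage measure. \citet{kw2026} proved the deterministic guarantee $\alpha/2$ for cores of lower density $\alpha$, and showed that it is tight in the worst case over collections. Their algorithm generates from finite intersections of consistent candidates, and our fallback rule follows that idea. Theorem~\ref{thm:main} with $\beta=1$ gives the optimum in their model for each individual collection and target.

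\paragraph{Infinitely many errors.}
The closest work is \citet{li2026}. We take from it the model, the sparse sweep with its pointer argument, and the device of reading one transcript under several targets. \citet{strauss2026} also use sparse exploration, and we adopt their parameters $\alpha,\beta$. They obtain coverage $\max\{1-\beta,\alpha/3\}$ at a vanishing error rate. Choosing the best of these generators gives $\max\{1-\beta,\alpha/2\}$, which we replace by the optimal $1-\ell(\beta)$. \citet{ganju2026} study sparse errors under deadlines, and \citet{pwz2026} study how generability depends on the error rate.

\paragraph{Randomness and several orders.}
\citet{cai2026} proved that $1-1/e$ is the optimal randomized coverage under full enumeration, simultaneously for finitely many orders. For partial enumeration they recover the deterministic bound $\alpha/2$. Playing separate finite games in blocks, and randomizing within a block, are ideas from their paper, which draws on online matching \citep{kvv1990} and on low-crossing partitions. Their blocks are reserved during the run from a current hypothesis. Ours are fixed beforehand for all candidates, and we determine the loss at every level of occupancy. Their constant is the plateau of our curve $1-\ell$.

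\paragraph{Other connections.}
Replying on the basis of the latest example alone is akin to the memoryless generation of \citet{kmsv2026}. Our deterministic adversary uses a pairing strategy, a standard tool in positional games. \citet{kwlocal2026} characterize a different, local notion of breadth under full enumeration.

\section{The Model}\label{sec:model}

\subsection{Languages, rankings, and coverage}

Let $F$ be a countably infinite set with a canonical order of the same type as the positive integers. As in the dichotomy of \citet{li2026}, $F$ is known to the generator. A \emph{collection} is a sequence $\HH=(L_1,L_2,\dots)$ of infinite subsets of $F$. Repetitions are allowed, so finite collections are included.

Each $L_i$ has a \emph{ranking}, a bijection $\rk_i:L_i\to\{1,2,\dots\}$, and $L_i[N]$ denotes its elements of rank at most $N$. In the usual model all rankings come from the canonical order. We allow arbitrary ones. Listing each language once per order then covers any countable family of orders. For $H\in\HH$ and $A\subseteq F$, put
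\[
\dl(A,H)=\liminf_{N\to\infty}\frac{|A\cap H[N]|}{N},\qquad
\du(A,H)=\limsup_{N\to\infty}\frac{|A\cap H[N]|}{N},
\]
and write $d(A,H)$ when the two agree.

An \emph{instance} consists of a target $H=L_z$, an infinite core $C\subseteq H$, and a listing $w_1,w_2,\dots$ of $C$ without repetition. Let $S_t=\{w_1,\dots,w_t\}$. After seeing $w_1,\dots,w_t$, the generator outputs $o_t\in F\setminus S_t$. Its limit set is $O=\{o_t:t\ge1\}$, its trivia are the elements of $O\setminus H$, and its coverage is $c=\dl(O,H)$. Our generators never repeat an output, while our caps also apply to generators that do. Generators need not be computable, except in Proposition~\ref{prop:effective}.

We treat two \emph{modes}, deterministic and randomized. A randomized generator is a measurable function of the examples and of private coins. The instance is fixed independently of the coins, so the adversary is oblivious. In this mode, every assertion about a run is meant to hold almost surely.

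\subsection{Admissible cores and meets}

Fix $0\le\alpha\le\beta\le1$ with $\beta>0$. A core $C\subseteq H$ is \emph{admissible} if $\dl(C,H)\ge\alpha$ and $\du(C,H)\le\beta$. Taking $\alpha=\beta$ prescribes an exact density. Taking $\beta=1$ gives the model of \citet{kw2026}.

\begin{definition}[The two optima]
A generator is \emph{finite-trivia} if it emits finitely many trivia on every instance of $\HH$. Its \emph{guarantee at $H$} is the largest $v$ such that $c\ge v$ on every instance with target $H$ and an admissible core. Let $\cfin$ be the supremum of this guarantee over finite-trivia generators, and $\cinf$ the supremum over all generators, in the given mode.
\end{definition}

\begin{definition}[Meets]
A \emph{meet} is the intersection of a nonempty finite set of members of $\HH$. For a core $C\subseteq H$, define
\[
\gamma(C)=\inf\{\dl(I,H): I\text{ is a meet and } C\subseteq I\subseteq H\},
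\qquad
\gamma=\inf_{C\text{ admissible}}\gamma(C).
\]
Since $H$ is itself a meet, $\alpha\le\gamma\le1$.
\end{definition}

\subsection{The loss function}

In the deterministic mode, let $\theta=1/2$ and $\ell(x)=\min\{x,1/2\}$. In the randomized mode, let $\theta=1-1/e$ and
\[
\ell(x)=\int_0^{\min\{x,\theta\}}\bigl(1+\ln(1-u)\bigr)\,du .
\]
These are the functions tabulated in the introduction. In both modes $\ell(x)=1-\theta$ for $x\ge\theta$. For $a\ge0$ and $b>0$, set
\[
\Lambda(a,b)=b\,\ell(a/b),\qquad \Lambda(a,0)=0 .
\]
The function $\ell$ is concave, and it is the minimum of its supporting lines $\lambda x+\mu$ with $0\le\lambda\le1$ and $0\le\mu\le1/2$. Therefore $\Lambda$ is the minimum of the corresponding linear forms $\lambda a+\mu b$. We use the following consequences without further comment. The function $\Lambda$ is homogeneous of degree one and superadditive. It is nondecreasing and $1$-Lipschitz in each argument. In particular, $b-\Lambda(a,b)$ is nondecreasing in $b$. Finally, $b-\Lambda(a,b)\ge\theta b$.

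\section{Main Results}\label{sec:results}

We first build the plots and analyze the race in one of them. We then state the caps and the generators, and combine them into the dichotomy.

\subsection{Fences can be built in advance}

Define the \emph{height} of $x\in\bigcup_iL_i$, and the \emph{layer} $X_s$ for $s\ge1$, by
\[
h(x)=\min\{2^i\rk_i(x):x\in L_i\},\qquad X_s=\{x:2^{s-1}<h(x)\le2^s\}.
\]
Since $\sum_{i\ge1}2^{-i}=1$, we have
\begin{equation}\label{eq:height}
|\{x:h(x)\le R\}|\le R,\qquad\text{and}\qquad h(x)\le2^zN\ \text{ for } x\in L_z[N].
\end{equation}

\begin{lemma}[Fence lemma]\label{lem:fence}
There is a family of pairwise disjoint sets, called \emph{plots}, with the following properties.
\begin{enumerate}[label=\textup{(F\arabic*)}]
\item Each plot lies in a single layer $X_s$ and has $2s$ elements.
\item A plot in a layer $X_s$ with $s\ge i^2$ is either contained in $L_i$ or disjoint from $L_i$.
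\item For each $z$, all but $o(N)$ elements of $L_z[N]$ lie in plots contained in $L_z[N]$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof sketch]
Classify $X_s$ by membership and approximate rank in the first $\lfloor\sqrt s\rfloor$ candidates. There are only $2^{o(s)}$ classes, so cutting them into plots leaves few elements over. The full proof is in Appendix~\ref{app:fence}.
\end{proof}

\subsection{The race inside a plot}

Suppose that elements of a finite set $B\subseteq F$ arrive one at a time. An element is \emph{free} if it has neither arrived nor been proposed. After each arrival, the \emph{local rule} proposes a free element of $B$, if there is one. It takes the least free element in the deterministic mode, and a uniformly random free element in the randomized mode. An element is \emph{stolen} if it was free just before it arrived.

\begin{lemma}[Local race]\label{lem:local}
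Let $|B|=b$ be even, and fix a sequence of $a$ distinct arrivals. In the deterministic mode at most $\Lambda(a,b)$ elements are stolen. In the randomized mode the expected number stolen is at most $\Lambda(a,b)+3\sqrt b$.
\end{lemma}

\begin{proof}[Proof sketch]
Every theft except possibly the last is answered by a proposal. With random proposals, the free fraction of the unseen elements after $i$ arrivals is at most $(1+\ln(1-i/b))_+$ plus a martingale error. The full proof is in Appendix~\ref{app:local}.
\end{proof}

\subsection{The trivia dichotomy for every collection}

An adversary can force the losses of Lemma~\ref{lem:local} while keeping its core admissible.

\begin{theorem}[Impossibility]\label{thm:caps}
Let $I\subseteq H$ be a meet that contains an admissible core, and fix a generator.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Suppose that $\delta=d(I,H)$ exists. Then some instance with target $H$ and admissible core $C\subseteq I$ has $c\le1-\Lambda(\beta,\delta)$. If the generator is finite-trivia, this instance has $c\le\delta-\Lambda(\beta,\delta)$.
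\item If the generator is finite-trivia, some instance with target $H$ and admissible core $C\subseteq I$ has $c\le(1-\ell(\beta))\,\dl(I,H)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Choose a reference core greedily in $I$, and rearrange it within short intervals to steal as much as possible. The resulting listing is legal for each candidate defining $I$, so a finite-trivia generator has only finitely many outputs outside $I$. The full proof is in Appendix~\ref{app:caps}.
\end{proof}

\paragraph{The generator.}
Let
\[
I_k^t=\bigcap\{L_i:i\le k,\ S_t\subseteq L_i\},\qquad
I_k=\bigcap\{L_i:i\le k,\ C\subseteq L_i\},
\]
where an empty intersection is $F$. For fixed $k$, we have $I_k^t=I_k$ for all large $t$. Call an element \emph{unused} at round $t$ if it lies outside $S_t\cup\{o_1,\dots,o_{t-1}\}$.

The generator has two parameters: a nondecreasing unbounded budget $g(t)\ge0$, and \emph{pools} $V_t\subseteq F$ determined by the examples so far. Round $t$ is a \emph{sweep round} if $h(w_t)\ge t$ and the number of earlier sweep rounds is at most $\min\{g(t),\sqrt t\}-1$.

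Every plot runs the local rule on the examples that fall in it, using its own independent coins. These simulations continue during sweep rounds, and they ignore what the generator actually outputs. At round $t$ the generator acts as follows.
\begin{enumerate}[label=\textup{(G\arabic*)}]
\item In a sweep round, it outputs the least unused element of $V_t$, if there is one.
\item In any other round, it outputs the proposal made in reply to $w_t$, if there is one and it is unused.
\item If neither rule gives an output, it takes the largest $k\in\{0,\dots,t\}$ for which $I_k^t$ has an unused element, and outputs the least such element.
\end{enumerate}
A sweep round may discard a proposal. The condition $h(w_t)\ge t$ keeps the adversary from concentrating these discarded proposals at low ranks.

\begin{theorem}[Achievability]\label{thm:harvest}
For every countable collection, in either mode, the following hold.
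\begin{enumerate}[label=\textup{(\roman*)}]
\item For every budget $g$, the generator with $V_t=F$ emits at most $g(t)+T_0$ trivia in its first $t$ rounds, where $T_0<\infty$ depends on the instance. On every instance, and for every meet $I\supseteq C$,
\[
c\ge1-\Lambda\bigl(\du(C,H),\du(I,H)\bigr).
\]
\item For a suitable choice of pools the generator is finite-trivia, and on every instance
\[
c\ge\gamma(C)-\Lambda\bigl(\du(C,H),\gamma(C)\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Add the bounds of Lemma~\ref{lem:local} over the plots in $H[N]$ that meet $C$. In (i), the sweep collects all of $H\setminus C$. In (ii), it collects $I_k\setminus C$ up to a rank beyond which the lower density of $I_{k+1}$ can be relied on. The full proof is in Appendix~\ref{app:harvest}.
\end{proof}

\begin{theorem}[The general trivia dichotomy]\label{thm:main}
Let $\HH$ be any countable collection, let $H\in\HH$, and let $0\le\alpha\le\beta\le1$ with $\beta>0$. In either mode:
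\begin{enumerate}[label=\textup{(\alph*)}]
\item $\cinf=1-\ell(\beta)$, and this value is attained under every unbounded trivia budget, in the sense of Theorem~\ref{thm:harvest}\textup{(i)}.
\item $\gamma-\Lambda(\beta,\gamma)\le\cfin\le\gamma\,(1-\ell(\beta))$. In particular, $\cfin<\cinf$ if and only if $\gamma<1$.
\item $\cfin=\gamma-\Lambda(\beta,\gamma)$ if every meet contained in $H$ has a density in $H$. The same holds for arbitrary meets if $\beta\ge\theta$, and then $\cfin=\theta\gamma$.
\end{enumerate}
The generators giving the lower bounds do not depend on $H$, $\alpha$ or $\beta$.
\end{theorem}

\begin{proof}
For (a), apply Theorems~\ref{thm:caps}(a) and~\ref{thm:harvest}(i) with $I=H$.

For (b), every admissible core has $\gamma(C)\ge\gamma$ and $\du(C,H)\le\beta$, so Theorem~\ref{thm:harvest}(ii) gives the lower bound. The upper bound is the infimum over $I$ of the bound in Theorem~\ref{thm:caps}(b). If $\gamma=1$, both bounds equal $\cinf$. If $\gamma<1$, the upper bound is smaller than $\cinf$, because $\cinf\ge1/2$.

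For (c), if the meets have densities, apply Theorem~\ref{thm:caps}(a) to meets that contain admissible cores and whose densities tend to $\gamma$. If $\beta\ge\theta$, both bounds in (b) equal $\theta\gamma$.
\end{proof}

\begin{corollary}[Nested pairs]\label{cor:pair}
Let $\HH=\{K,K'\}$ with $K\subseteq K'$ and $d(K,K')=\delta$, and let $0<\alpha\le\delta$. At target $K'$, over cores $C\subseteq K$ with $d(C,K')=\alpha$, the optimal coverage is $\delta-\Lambda(\alpha,\delta)$ for finite-trivia generators and $1-\Lambda(\alpha,\delta)$ for all generators. For $\delta=\alpha$ the values are:
\begin{center}\upshape
\begin{tabular}{@{}lcc@{}}
\toprule
& finitely many trivia & unbounded budget\\
\midrule
deterministic & $\alpha/2$ & $1-\alpha/2$\\
randomized & $(1-1/e)\alpha$ & $1-\alpha/e$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

\begin{proof}
Such cores exist, and each has $\gamma(C)=\delta$. Apply Theorems~\ref{thm:caps}(a) and~\ref{thm:harvest} with $I=K$ and $\beta=\alpha$.
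\end{proof}

The first row of the table is the dichotomy of \citet{li2026}. In general the jump in Corollary~\ref{cor:pair} is $1-\delta$, the mass on which the candidates disagree. It equals the unrecorded mass $1-\alpha$ only when $\delta=\alpha$.

\begin{corollary}[A universal finite-trivia guarantee]\label{cor:universal}
For every countable collection and countable family of orders, there is a randomized finite-trivia generator with $c\ge(1-1/e)\,\dl(C,H)$ on every instance, simultaneously in all the orders. The constant cannot be increased.
\end{corollary}

\begin{proof}
List each language once per order. Theorem~\ref{thm:harvest}(ii) gives $c\ge\theta\gamma(C)\ge\theta\,\dl(C,H)$ almost surely for each order, hence almost surely for all of them. Corollary~\ref{cor:pair} gives tightness.
\end{proof}

The universal guarantees also have an effective form, proved in Appendix~\ref{app:effective}.

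\begin{proposition}[Membership queries suffice]\label{prop:effective}
Suppose that $F$ can be listed effectively in canonical order, that this order induces all the rankings, and that $g$ is computable and integer-valued. On instances with $\dl(C,H)>0$, the conclusions of Theorem~\ref{thm:harvest}\textup{(i)} are achieved by an algorithm that accesses $\HH$ only through queries ``is $x\in L_i$?''. On the same instances, another such algorithm emits finitely many trivia and has $c\ge\theta\,\dl(C,H)$.
\end{proposition}

\section{Case Study: Refinement Chains in a Compression Model of Mathematics}\label{sec:case}

\citet{li2026} instantiate their theory in the model of \citet{abfm2026}, where a statement is valuable if a dictionary of macros makes it short. In the abelian case $F=\mathbb Z_{\ge0}^n$, ordered by the length $|w|=\sum_iw_i$ and then lexicographically. If the macros are the powers of an integer $q$ in each coordinate, the compressed length of $w$ is $s_q(w)$, the sum of all base-$q$ digits of its coordinates. For fixed $\kappa\ge1$, the compressible language is
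\[
H_q=\{w:s_q(w)\le\kappa\log_2(1+|w|)\}.
\]
It is infinite, since it contains every $(q^j,0,\dots,0)$. Also $H_{q^2}\subseteq H_q$, since $s_q\le s_{q^2}$.

Fix an integer $q_0\ge16\kappa^2$ and put $q_{t+1}=q_t^2$. \citet{li2026} show that the chain $\HH_{\mathrm{ab}}=\{H_{q_t}:t\ge0\}$ is identifiable from full enumerations, and ask how it behaves under partial enumeration. By Theorem~\ref{thm:main}, it is enough to compute $\gamma$.

\begin{theorem}[Abelian chains under partial enumeration]\label{thm:abelian}
For every $t$, we have $d(H_{q_{t+1}},H_{q_t})=0$. Consequently, at every target in $\HH_{\mathrm{ab}}$ and in either mode, $\cinf=1-\ell(\beta)$ and
\[
\cfin=\begin{cases}1-\ell(\beta)&\text{if }\alpha>0,\\ 0&\text{if }\alpha=0.\end{cases}
\]
\end{theorem}

\begin{proof}[Proof sketch]
Weight digit strings exponentially by their digit sums. With the same allowance for the sum, base $q^2$ admits exponentially fewer strings than base $q$. The full proof is in Appendix~\ref{app:abelian}.
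\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph{What the results say for practice.}
In this model, an incomplete literature does not by itself force a generator to emit infinitely many trivia. When $\gamma=1$, finitely many suffice for optimal coverage, however little has been recorded. They become necessary when the record can fit several notions of value that disagree on a positive fraction of the target. Randomness addresses a separate loss, namely the statements that the literature publishes first.

\paragraph{Open problems.}
\begin{enumerate}
\item \emph{Oscillating meets.} Determine $\cfin$ when $\beta<\theta$, $0<\gamma<1$, and some meet has no density. In this case we have the two bounds of Theorem~\ref{thm:main}(b), but no exact formula.
\item \emph{Effective horizons.} The pools in Theorem~\ref{thm:harvest}(ii) use information about the limiting densities of meets. Can the same guarantee be reached with membership queries alone?
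\item \emph{Deadlines.} What replaces $\ell$ when each statement must be output by a deadline depending on its rank?
\end{enumerate}

\paragraph{Limitations.}
Coverage concerns the limit set, and our sweep can be very slow. The randomized guarantees assume that the literature does not react to the generator. The finite-trivia caps use the requirement that trivia be finite on every instance of the collection, including instances with other targets.

\section{Outlook: Fence First}

The plots depend only on the collection, and the local rule never estimates the target. Questions about coverage thus reduce to a game on one finite set and a choice of what to sweep. It would be interesting to know whether this reduction survives noisy examples or limits on memory.

\begin{thebibliography}{99}

\bibitem[Aksenov et al.(2026)]{abfm2026}
V.~Aksenov, E.~Bodnia, M.~H. Freedman, and M.~Mulligan.
Compression is all you need: Modeling mathematics. Preprint, 2026.

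\bibitem[Cai et al.(2026)]{cai2026}
Z.~Cai, S.~Li, Y.~Shen, K.~Wang, and P.~Zhang.
Dense language generation made simple: Deterministic, randomized, and multi-order algorithms. arXiv:2608.01320, 2026.

\bibitem[Ganju et al.(2026)]{ganju2026}
A.~Ganju, T.~McVoy, S.~Dughmi, and S.-H. Teng.
A theory of time-sensitive language generation: Sparse hallucination beats mode collapse. arXiv:2605.11302, 2026.

\bibitem[Karp et al.(1990)]{kvv1990}
R.~M. Karp, U.~V. Vazirani, and V.~V. Vazirani.
An optimal algorithm for on-line bipartite matching. In \emph{STOC}, 1990.

\bibitem[Kleinberg et al.(2026)]{kmsv2026}
J.~Kleinberg, A.~Mehrotra, A.~Saberi, and G.~Velegkas.
On language generation in the limit with bounded memory. arXiv:2605.30324, 2026.

\bibitem[Kleinberg and Mullainathan(2024)]{km2024}
J.~Kleinberg and S.~Mullainathan.
Language generation in the limit. In \emph{NeurIPS}, 2024.

\bibitem[Kleinberg and Wei(2025)]{kw2025}
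J.~Kleinberg and F.~Wei.
Density measures for language generation. In \emph{FOCS}, 2025.

\bibitem[Kleinberg and Wei(2026a)]{kw2026}
J.~Kleinberg and F.~Wei.
Language generation and identification from partial enumeration: Tight density bounds and topological characterizations. In \emph{STOC}, 2026.

\bibitem[Kleinberg and Wei(2026b)]{kwlocal2026}
J.~Kleinberg and F.~Wei.
Characterizing local breadth in language generation. arXiv:2611.14887, 2026.

\bibitem[Li et al.(2026)]{li2026}
X.~Li, A.~Han, D.~Shi, Z.~Gao, J.~Jiang, and J.~Gao.
Flood and harvest: The provable necessity of trivia for generating valuable mathematics via the lens of language generation in the limit. arXiv:2606.14688, 2026.

\bibitem[Panigrahi et al.(2026)]{pwz2026}
D.~Panigrahi, F.~Wei, and I.~Zhang.
Hallucination rates in language generation. arXiv:2607.23361, 2026.

\bibitem[Strauss et al.(2026)]{strauss2026}
I.~Strauss, A.~Butoi, and R.~Cotterell.
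Generating in the limit with infinitely many hallucinations. arXiv:2606.28354, 2026.

\end{thebibliography}

\appendix

\section{Map of the Results}

Theorem~\ref{thm:main} combines Theorems~\ref{thm:caps} and~\ref{thm:harvest}. The caps follow from a reference core (Lemma~\ref{lem:reference}) and an adversary that rearranges it (Lemma~\ref{lem:steal}). Achievability follows from Lemma~\ref{lem:global}, which rests on Lemmas~\ref{lem:fence} and~\ref{lem:local}. The only outside results used are standard facts of probability: the Hoeffding and Azuma inequalities, the Borel--Cantelli lemma, Fubini's theorem, and the central limit theorem.

\section{Deferred Proofs}

\subsection{The fence lemma (Lemma~\ref{lem:fence})}\label{app:fence}

\begin{proof}
Fix $s$. By \eqref{eq:height}, $|X_s|\le2^s$. For each $i\le\sqrt s$, sort $X_s\cap L_i$ by $\rk_i$ and divide it into $s$ consecutive \emph{runs}, possibly empty, each of size at most $\lceil2^s/s\rceil$. The \emph{type} of $x\in X_s$ records, for each $i\le\sqrt s$, the number of the run containing $x$, or $0$ if $x\notin L_i$. There are at most $(s+1)^{\sqrt s}$ types. Divide the elements of each type into plots of size $2s$, leaving fewer than $2s$ of them in no plot. This gives (F1) and (F2).

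For (F3), the set $L_z[N]$ meets only layers with $s\le s_N:=z+\lceil\log_2N\rceil$. The layers with $s<z^2$ hold at most $2^{z^2}$ elements in total. In a layer with $s\ge z^2$, every plot that meets $L_z$ lies in one run of $X_s\cap L_z$. At most one of these runs meets both $L_z[N]$ and its complement. So the number of elements of $X_s\cap L_z[N]$ that are not in a plot contained in $L_z[N]$ is at most
\[
\lceil2^s/s\rceil+2s(s+1)^{\sqrt s}=O(2^s/s).
\]
The sum over $s\le s_N$ is $O(2^{s_N}/s_N)$, which is $o(N)$ for fixed $z$.
\end{proof}

\subsection{The local race (Lemma~\ref{lem:local})}\label{app:local}

\begin{proof}
\textbf{Deterministic mode.}
Suppose that $m$ elements are stolen. Clearly $m\le a$. If a theft is not followed by a proposal, then no free element remains and there is no later theft. So at least $m-1$ elements are proposed. No element is both proposed and stolen, so $2m-1\le b$. As $b$ is even, $m\le\min\{a,b/2\}=\Lambda(a,b)$.

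\medskip\noindent\textbf{Randomized mode.}
Let $\xi_j$ indicate that the $j$th arrival is stolen. For $0\le i<a$, let $u_i$ be the number of free elements after $i$ arrivals and the replies to them, and put $\rho_i=u_i/(b-i)$. Then $\rho_0=1$, and $u_i$ is determined by $\xi_1,\dots,\xi_i$.

The law of the first $i$ steps is invariant under permutations of $B$ that fix each of the first $i$ arrivals, and these permutations preserve $\xi_1,\dots,\xi_i$. Given these indicators, the free set is therefore a uniform $u_i$-subset of the $b-i$ unseen elements. The next arrival is fixed in advance, so
\[
\E[\xi_{i+1}\mid\xi_1,\dots,\xi_i]=\rho_i .
\]
It follows that $D_i=\sum_{j=1}^i(\rho_{j-1}-\xi_j)/(b-j)$ is a martingale, with
\[
\E D_i^2\le\frac14\sum_{k\ge b-i}\frac1{k^2}\le\frac1{b-i}.
\]

If $\rho_i>0$, a proposal was made at every step $j\le i$. For these $j$ we have $u_j=u_{j-1}-\xi_j-1$, that is,
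\[
\rho_j=\rho_{j-1}+\frac{\rho_{j-1}-\xi_j}{b-j}-\frac1{b-j}.
\]
Summing gives $\rho_i=1+D_i-\sum_{j\le i}(b-j)^{-1}\le1+\ln(1-i/b)+D_i$. Let $f(x)=\max\{0,1+\ln(1-x)\}$. Whether or not $\rho_i>0$, we obtain $\rho_i\le f(i/b)+|D_i|$. Since $f$ is nonincreasing and $f(0)=1$, the expected number stolen is
\[
\sum_{i<a}\E\rho_i
\le 1+b\int_0^{a/b}f(x)\,dx+\sum_{i<a}(b-i)^{-1/2}
\le\Lambda(a,b)+3\sqrt b .\qedhere
\]
\end{proof}

\subsection{Impossibility (Theorem~\ref{thm:caps})}\label{app:caps}

In this subsection we identify $H$ with the positive integers through its ranking.

\begin{lemma}[Reference core]\label{lem:reference}
If $I\subseteq H$ contains an admissible core, then it contains an admissible core $C_0$ such that:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $|C_0\cap W|\ge\beta|I\cap W|-1$ for every finite interval $W$;
\item if $d(I,H)=\delta$ exists, then $d(C_0,H)=\min\{\beta,\delta\}$.
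\end{enumerate}
\end{lemma}

\begin{proof}
Scan $I$ in increasing order. Accept $x$ into $C_0$ if the number of accepted elements, including $x$, would be at most $\beta x$. Let $\nu(N)=|C_0\cap[1,N]|$, so that $\nu(N)\le\beta N$. The set $C_0$ is infinite, because $I$ is infinite and $\beta>0$.

Given $N$, let $x$ be the last rejected element of $I\cap[1,N]$, or $x=0$ if there is none. Then
\begin{equation}\label{eq:greedy}
\nu(N)\ge\beta x-1+|I\cap(x,N]|.
\end{equation}
Let $C'\subseteq I$ be admissible. Since $\du(C',H)\le\beta$, we have $|C'\cap[1,y]|\le\beta y+o(N)$ uniformly over $0\le y\le N$. Thus \eqref{eq:greedy} gives $\nu(N)\ge|C'\cap[1,N]|-o(N)$, and $C_0$ is admissible.

For (i), let $W=(u,N]$. If $x\le u$, all of $I\cap W$ is accepted. Otherwise,
\[
\nu(N)-\nu(u)\ge\beta(x-u)-1+|I\cap(x,N]|\ge\beta|I\cap W|-1 .
\]
For (ii), \eqref{eq:greedy} gives $\nu(N)\ge\beta x+\delta(N-x)-o(N)\ge\min\{\beta,\delta\}N-o(N)$. The matching upper bound follows from $C_0\subseteq I$ and $\nu(N)\le\beta N$.
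\end{proof}

\begin{lemma}[Density-preserving adversary]\label{lem:steal}
Let $C_0\subseteq I\subseteq H$ with $C_0$ infinite. Put $N_1=0$. For $r\ge2$, let $n_r\ge N_{r-1}$ be a positive integer and let $N_r=r^2n_r$. Define the \emph{cells} $W_{r,j}=((j-1)n_r,jn_r]$ and
\[
\Lambda_r=\sum_{j=1}^{r^2}\Lambda\bigl(|C_0\cap W_{r,j}|,\,|I\cap W_{r,j}|\bigr).
\]
For every generator there is a fixed listing of an infinite core $C\subseteq I$, with the same lower and upper densities as $C_0$, on which
\begin{equation}\label{eq:steal}
\limsup_{r\to\infty}\frac{|(I\setminus O)\cap[1,N_r]|-\Lambda_r}{N_r}\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
The listing has stages $r=2,3,\dots$, and stage $r$ lists $C\cap(N_{r-1},N_r]$. In particular, at most $N_{r-1}$ outputs precede stage $r$. Within this stage, write $a_j=|C_0\cap W_{r,j}|$ and $b_j=|I\cap W_{r,j}|$. Call the cells with $r<j\le r^2$ \emph{active}.

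The stage begins with a race, specified below, which lists at most $a_j$ elements of $I$ in each active cell. Next, it lists the least remaining elements of $I$ in each active cell until exactly $a_j$ have been listed there. Last, it lists $C_0\cap(N_{r-1},rn_r]$ in increasing order.

The counting functions of $C$ and $C_0$ agree outside active cells and at their endpoints. At a position $N$ in an active cell of stage $r$, they differ by at most $n_r\le N/r$. So $C$ is infinite and has the required densities, however the races turn out. Also, $n_r\to\infty$, and the inactive cells contribute at most $rn_r$ to $\Lambda_r$. Hence
\begin{equation}\label{eq:target}
Q_r:=\sum_{j\text{ active}}\Lambda(a_j,b_j)-2r^2-N_{r-1}=\Lambda_r-o(N_r).
\end{equation}
An element that is listed before being output can never enter $O$. We call such an element \emph{won}.

\medskip\noindent\textbf{Deterministic mode.}
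In each active cell, choose $\min\{a_j,\lfloor b_j/2\rfloor\}\ge\Lambda(a_j,b_j)-1$ disjoint pairs of elements of $I$. Discard the pairs containing an output from an earlier stage; there are at most $N_{r-1}$ of them. A remaining pair is \emph{open} until one of its elements is listed.

While an open pair exists, move as follows. If the latest output lies in an open pair, list the other element of that pair. Otherwise, list the least element that lies in an open pair. By induction, no open pair contains an output immediately after a move of the adversary. Hence every element listed in the race is won. The race lists one element from each remaining pair, so it wins at least $Q_r$ elements.

The generator is deterministic, so this procedure defines a fixed listing. Now \eqref{eq:target} gives \eqref{eq:steal}.

\medskip\noindent\textbf{Randomized mode.}
We first construct a random listing, independent of the generator's coins. Put $m_j=\min\{a_j,\lfloor\theta b_j\rfloor\}$. Independently in each active cell, and independently of earlier stages, draw a uniformly random sequence of $m_j$ distinct elements of $I\cap W_{r,j}$. Call these elements \emph{hidden}. When $i_j$ of them have been listed, set
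\[
\pi_j=\frac{m_j-i_j}{b_j-i_j}\quad\text{if } i_j<m_j,\qquad \pi_j=0\quad\text{if } i_j=m_j .
\]
At each step, list the next hidden element of a cell with the largest $\pi_j$, breaking ties by index. The race has $T=\sum_jm_j$ steps, and the sequence of cells it visits is deterministic. Let $p_u$ be the largest $\pi_j$ just before step $u$.

Let $\mathcal F_{r}$ be generated by all the generator's coins and by the draws in stages up to $r$. Condition on $\mathcal F_{r-1}$ and on the first $u$ elements of the race, where $1\le u<T$. The generator's next output is then determined. In cell $j$, the unlisted hidden elements form a uniform $(m_j-i_j)$-subset of the $b_j-i_j$ unlisted elements of $I\cap W_{r,j}$. So this output is an unlisted hidden element with probability at most $p_{u+1}$.

Let $Y_r$ be the number of hidden elements won in stage $r$. A hidden element that is not won was output either before the stage or after one of the steps $u<T$. Therefore
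\[
\E[Y_r\mid\mathcal F_{r-1}]
\ge\sum_{u=1}^T(1-p_u)-N_{r-1}
=\sum_{j\text{ active}}\ \sum_{i=0}^{m_j-1}\frac{b_j-m_j}{b_j-i}-N_{r-1}.
\]
If $b_j>0$, then $m_j\le\theta b_j<b_j$, and comparison with an integral gives
\[
\sum_{i=0}^{m_j-1}\frac{b_j-m_j}{b_j-i}
\ge(b_j-m_j)\ln\frac{b_j}{b_j-m_j}-1
=\Lambda(m_j,b_j)-1\ge\Lambda(a_j,b_j)-2 .
\]
The last step holds because $\Lambda(\cdot,b_j)$ is $1$-Lipschitz and constant beyond $\theta b_j$. If $b_j=0$, both the sum and $\Lambda(a_j,b_j)$ vanish. Thus $\E[Y_r\mid\mathcal F_{r-1}]\ge Q_r$.

The variable $Y_r$ is $\mathcal F_r$-measurable, so the variables $\Delta_r=(Y_r-\E[Y_r\mid\mathcal F_{r-1}])/N_r$ are martingale differences bounded by $1$. By Azuma's inequality and the Borel--Cantelli lemma, their averages tend to $0$ almost surely. Hence $\limsup_r\Delta_r\ge0$ almost surely. Together with \eqref{eq:target}, this proves \eqref{eq:steal} almost surely over the listing and the coins. By Fubini's theorem, some fixed listing satisfies \eqref{eq:steal} almost surely over the coins.
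\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:caps}]
Apply Lemma~\ref{lem:steal} to the core $C_0$ of Lemma~\ref{lem:reference}, with $n_r$ chosen below. The resulting core $C\subseteq I$ is admissible. By \eqref{eq:steal},
\begin{equation}\label{eq:cap1}
c\le\limsup_{r\to\infty}\frac{N_r-\Lambda_r}{N_r}.
\end{equation}
Write $I=\bigcap_{i\in A}L_i$ with $A$ finite. For each $i\in A$, the same listing is an instance with target $L_i$. So a finite-trivia generator has $|O\setminus L_i|<\infty$ for each $i\in A$, and hence $|O\setminus I|<\infty$. For such a generator, \eqref{eq:steal} gives
\begin{equation}\label{eq:cap2}
c\le\limsup_{r\to\infty}\frac{|I\cap[1,N_r]|-\Lambda_r}{N_r}.
\end{equation}

\noindent\textbf{(a).}
Both $C_0$ and $I$ have densities. We can therefore choose $n_r$ so large that, in each of the $r^2$ cells, their proportions are within $1/r$ of $\min\{\beta,\delta\}$ and $\delta$ respectively. Then
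\[
\Lambda_r/N_r\to\Lambda(\min\{\beta,\delta\},\delta)=\Lambda(\beta,\delta).
\]
The two claims follow from \eqref{eq:cap1} and \eqref{eq:cap2}.

\medskip\noindent\textbf{(b).}
For fixed $r$, the lower density of $I$ can be computed along the multiples of $r^2$. So we can choose the $n_r$ with $|I\cap[1,N_r]|/N_r\to\dl(I,H)$. By Lemma~\ref{lem:reference}(i), $\Lambda(a_j,b_j)\ge\Lambda(\beta b_j,b_j)-1=\ell(\beta)b_j-1$ in every cell. Hence $\Lambda_r\ge\ell(\beta)|I\cap[1,N_r]|-r^2$, and \eqref{eq:cap2} gives the claim.
\end{proof}

\subsection{Achievability (Theorem~\ref{thm:harvest})}\label{app:harvest}

Fix an instance with target $H=L_z$. Let $\widehat C$ be the union of the plots that meet $C$. By (F2), such a plot lies in $I_k$ if its layer has $s\ge k^2$. So \eqref{eq:height} gives
\begin{equation}\label{eq:hat}
|\widehat C\setminus I_k|\le2^{k^2}\qquad\text{for every }k\ge1 .
\end{equation}

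\begin{lemma}[Global race]\label{lem:global}
For every budget and every choice of pools:
\begin{enumerate}[label=\textup{(\alph*)}]
\item rules \textup{(G2)} and \textup{(G3)} produce at most $T_0$ trivia, where $T_0<\infty$ depends only on the instance;
\item if $x\notin C$ and $x\in V_t$ for all large $t$, then $x\in O$;
\item $|(C\setminus O)\cap H[N]|\le\Lambda\bigl(|C\cap H[N]|,\,|\widehat C\cap H[N]|\bigr)+o(N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(a).}
Outputs of (G2) are distinct elements of $\widehat C$. Since $I_z\subseteq H$, at most $2^{z^2}$ of them are trivia, by \eqref{eq:hat}. Rule (G3) is always defined, because $I_0^t=F$. For all large $t$, the set $I_z^t=I_z$ contains $C$, so it is infinite and has an unused element. Rule (G3) then selects some $k\ge z$, and $I_k^t\subseteq H$.

\medskip\noindent\textbf{(b).}
By \eqref{eq:height}, the heights of the distinct examples are unbounded. So $h(w_t)=\max_{u\le t}h(w_u)$ for infinitely many $t$. At each such $t$, \eqref{eq:height} gives $h(w_t)\ge t$. Since $\min\{g(t),\sqrt t\}\to\infty$, there are infinitely many sweep rounds.

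If $x$ were never output, it would be an unused element of $V_t$ in every late sweep round. Each of these rounds would output a new element preceding $x$ in the canonical order. This is impossible, as $x$ has finitely many predecessors.

\medskip\noindent\textbf{(c).}
Let $\mathcal B_N$ be the set of plots that meet $C$ and are contained in $H[N]$. By (F3), these plots contain all but $o(N)$ elements of $C\cap H[N]$. An element of $C$ in one of them is either stolen or proposed. A proposal made outside a sweep round lies in $O$: it is unseen, so either it was output earlier or (G2) outputs it. It remains to count the proposals made in sweep rounds and the stolen elements.

Suppose that $x\in H[N]$ is proposed in a sweep round $t$. Since $x$ and $w_t$ lie in the same layer,
\[
t\le h(w_t)<2h(x)\le2^{z+1}N .
\]
There are at most $\sqrt{2^{z+1}N}=o(N)$ sweep rounds in this range.

Let $\sigma_B$ be the number of elements stolen in the plot $B$. Superadditivity and monotonicity give
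\begin{equation}\label{eq:sum}
\sum_{B\in\mathcal B_N}\Lambda(|C\cap B|,|B|)
\le\Lambda\bigl(|C\cap H[N]|,\,|\widehat C\cap H[N]|\bigr).
\end{equation}
In the deterministic mode, Lemma~\ref{lem:local} bounds $\sum_{B\in\mathcal B_N}\sigma_B$ by the left side, and we are done.

In the randomized mode, the instance fixes the arrivals in each plot. So Lemma~\ref{lem:local} applies to every plot, and the $\sigma_B$ are independent. The mean of $\sum_{B\in\mathcal B_N}\sigma_B$ exceeds the left side of \eqref{eq:sum} by at most $3\sum_{B\in\mathcal B_N}\sqrt{|B|}$. This is $o(N)$: for each $m$, only finitely many plots have size at most $m$, and the others contribute at most $3N/\sqrt m$.

Finally, $0\le\sigma_B\le|B|=O(\log N)$ for $B\in\mathcal B_N$, so $\sum_{B\in\mathcal B_N}|B|^2=O(N\log N)$. By Hoeffding's inequality, the sum of the $\sigma_B$ exceeds its mean by $N^{2/3}$ with probability at most $\exp(-\Omega(N^{1/3}/\log N))$. These probabilities are summable in $N$, and the Borel--Cantelli lemma completes the proof.
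\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:harvest}]
\textbf{(i).}
At most $g(t)$ of the first $t$ rounds are sweep rounds, so Lemma~\ref{lem:global}(a) gives the trivia bound. By Lemma~\ref{lem:global}(b), $H\setminus C\subseteq O$. A meet $I\supseteq C$ contains some $I_k$, so $\widehat C\setminus I$ is finite by \eqref{eq:hat}. Lemma~\ref{lem:global}(c) now gives
\[
|O\cap H[N]|\ge N-\Lambda\bigl(|C\cap H[N]|,\,|I\cap H[N]|\bigr)-o(N).
\]
Divide by $N$ and take the lower limit.

\medskip\noindent\textbf{(ii).}
Choose integers $M_1<M_2<\cdots$ with $M_k\ge k2^{k^2}$ and with the following property. For every $i\le k$ and every meet $I$ formed from $L_1,\dots,L_k$,
\begin{equation}\label{eq:horizon}
|I\cap L_i[N]|\ge\bigl(\dl(I,L_i)-1/k\bigr)N\qquad\text{for all }N\ge M_k .
\end{equation}
For each $k$ there are finitely many pairs $(i,I)$, so such integers exist. They depend only on the collection. Take $g(t)=\sqrt t$ and
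\[
Z_k=\bigcup_{i\le k}L_i[M_{k+1}],\qquad V_t=\bigcup_{k=1}^t\bigl(I_k^t\cap Z_k\bigr).
\]

For $k\ge z$ we always have $I_k^t\subseteq H$. So every trivial output of (G1) lies in the finite set $\bigcup_{k<z}Z_k$. With Lemma~\ref{lem:global}(a), this shows that the generator is finite-trivia.

For large $N$, let $k=k(N)\ge z$ satisfy $M_k\le N<M_{k+1}$. Note that $k(N)\to\infty$. Put $a=|C\cap H[N]|$ and $b=|I_k\cap H[N]|$. Since $H[N]\subseteq Z_k$, every element of $I_k\cap H[N]$ lies in $V_t$ for all large $t$. By Lemma~\ref{lem:global}(b), it therefore lies in $O\cup C$. Lemma~\ref{lem:global}(c) and \eqref{eq:hat} give
\[
|O\cap H[N]|\ \ge\ b-|(C\setminus O)\cap H[N]|\ \ge\ b-\Lambda(a,b)-2^{k^2}-o(N).
\]
The $o(N)$ term is that of Lemma~\ref{lem:global}(c) and does not depend on $k$. Also $2^{k^2}\le N/k=o(N)$.

The set $I_k$ is a meet with $C\subseteq I_k\subseteq H$, so \eqref{eq:horizon} gives $b/N\ge\gamma(C)-1/k$. Moreover, $a/N\le\du(C,H)+o(1)$. The function $b-\Lambda(a,b)$ is continuous, homogeneous, nondecreasing in $b$ and nonincreasing in $a$. Dividing by $N$ and taking the lower limit proves the claim.
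\end{proof}

\subsection{Membership queries (Proposition~\ref{prop:effective})}\label{app:effective}

\begin{proof}
Each $L_i$ is infinite, so $L_i[N]$ can be found with finitely many queries. Since
\[
\{x:h(x)\le R\}=\bigcup_{i\le\log_2R}L_i\bigl[\lfloor R/2^i\rfloor\bigr],
\]
the heights of the examples, the layers and the plots can all be computed. So can the proposals and the sweep rounds.

Modify (G3) to consider only elements of the finite set $\bigcup_{i\le t}L_i[2t^2]$. This makes the rule computable. The set has at least $2t$ elements and at most $2t-1$ elements are used, so $k=0$ is always available. If $\dl(C,H)>0$, then $|C\cap H[2t^2]|\ge2t$ for all large $t$. The modified rule therefore eventually selects $k\ge z$, and Lemma~\ref{lem:global} holds as before. With $V_t=F$, rule (G1) is computable, and the proof of Theorem~\ref{thm:harvest}(i) applies unchanged.

For the second algorithm, let $V_t$ be the union of the plots that meet $S_t$. This is a computable finite subset of $\widehat C$. The trivia are finite by \eqref{eq:hat} and Lemma~\ref{lem:global}(a). By Lemma~\ref{lem:global}(b), $\widehat C\subseteq O\cup C$. Then Lemma~\ref{lem:global}(c), the inequality $b-\Lambda(a,b)\ge\theta b$, and (F3) give
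\[
|O\cap H[N]|\ge\theta\,|\widehat C\cap H[N]|-o(N)\ge\theta\,|C\cap H[N]|-o(N).\qedhere
\]
\end{proof}

\subsection{Abelian refinement chains (Theorem~\ref{thm:abelian})}\label{app:abelian}

\begin{proof}
Fix an integer $q\ge16\kappa^2$. We show that $d(H_{q^2},H_q)=0$. Put $\mu=(\kappa\log_2q)/n$. Since $\kappa\le\sqrt q/4$ and $\log_2q\le\sqrt q$, we have $0<\mu\le q/4<(q-1)/2$.

Let $P(y)=1+y+\dots+y^{q-1}$, and give the digit $j\in\{0,\dots,q-1\}$ probability $y^j/P(y)$. The mean of this law is continuous in $y$, tends to $0$ as $y\to0$, and equals $(q-1)/2$ at $y=1$. Fix $y\in(0,1)$ for which the mean is $\mu$. For a large integer $R$, define $m$ by $q^{2m-2}\le R<q^{2m}$.

\medskip\noindent\textbf{Upper count.}
A vector $w\in H_{q^2}$ with $|w|\le R$ is specified by $nm$ digits in base $q^2$. Their sum is at most $\kappa\log_2(1+R)\le2nm\mu$. Since $\sum_{j<q^2}y^j=P(y)P(y^q)$, the number of such vectors is at most
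\begin{equation}\label{eq:upcount}
y^{-2nm\mu}\bigl(P(y)P(y^q)\bigr)^{nm}.
\end{equation}

\noindent\textbf{Lower count.}
Fix an integer $j_0$ with $q^{j_0}\ge n+1$, and put $m'=2m-2-j_0$ and $M=nm'$. Consider the vectors $u\in\{0,\dots,q^{m'}-1\}^n$ with
\[
\mu M-\sqrt M\le s_q(u)\le\mu M-1 .
\]
Draw the $M$ digits of $u$ independently from the law above. By the central limit theorem, this set of vectors has probability bounded away from $0$ for large $M$. Each of its members has probability at most $y^{\mu M-\sqrt M}P(y)^{-M}$. Since $M=2nm-O(1)$, the set has at least
\begin{equation}\label{eq:lowcount}
y^{-2nm\mu}P(y)^{2nm}e^{-O(\sqrt m)}
\end{equation}
members. For each member $u$, the vector $w=u+(q^{m'},0,\dots,0)$ satisfies
\[
q^{m'}\le|w|<(n+1)q^{m'}\le R,\qquad
s_q(w)=s_q(u)+1\le\mu M\le\kappa\log_2(1+|w|).
\]
So \eqref{eq:lowcount} is a lower bound on the number of $w\in H_q$ with $|w|<R$.

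\medskip\noindent\textbf{Conclusion.}
Take a prefix of $H_q$ whose last element has length $R$. It contains every element of $H_q$ of length below $R$, and none of length above $R$. By \eqref{eq:upcount} and \eqref{eq:lowcount}, the proportion of this prefix lying in $H_{q^2}$ is at most
\[
\bigl(P(y^q)/P(y)\bigr)^{nm}e^{O(\sqrt m)}.
\]
This tends to $0$, because $y^q<y$.

Now fix the target $H_{q_t}$. The meets contained in it are the sets $H_{q_u}$ with $u\ge t$, and those with $u>t$ have density $0$ in it. If $\alpha>0$, only the target itself contains an admissible core, so $\gamma=1$. If $\alpha=0$, then $H_{q_{t+1}}$ is an admissible core, so $\gamma=0$. Parts (a) and (b) of Theorem~\ref{thm:main} give the stated values.
\end{proof}

\end{document}
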